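\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\mse}{mse}

\begin{document}

\title{Optimal Clustering of Two High-Dimensional Gaussians from Sparse Noisy Inner Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We cluster $n$ points drawn from a balanced mixture of $\cN(\mu,I_d)$ and $\cN(-\mu,I_d)$, given only their normalized inner products, with Gaussian noise of variance $\Delta\ge0$, on a random graph of average degree $ad$. Unlike in labeled block models, these measurements are dependent given the clusters. In the limit $n\to\infty$ followed by $d\to\infty$, with $a$, $|\mu|$ and $\Delta$ fixed and known, we give a polynomial-time algorithm and an explicit formula for its overlap. We prove that no estimator does better if $\Delta>0$, or if $\Delta=0$ and $a\notin[1,2)$. For every $\Delta\ge 0$, a positive limiting overlap is possible exactly when $a>(1+\Delta)/(1+|\mu|^2)^2$. The formula changes form at $a=1+\Delta$, beyond which the algorithm partly reconstructs and subtracts the uninformative coordinates. Without noise, $nd$ random measurements give the same limiting overlap as the whole dataset.
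\end{abstract}

\section{Introduction}

\subsection{Problem and model}

A large dataset can often be clustered from a small random sample of its pairwise similarities. Saade, Lelarge, Krzakala and Zdeborov\'a \cite{SLKZ} asked how small this sample can be. They studied a model in which the measurements are independent once the cluster labels are given. Similarities computed from data points do not have this property, since all the measurements of item $i$ involve the same point $x_i$. What acts as noise in \cite{SLKZ} is then a signal, which can be learned and removed. We determine the effect of this dependence for the standard two-cluster mixture.

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, and let $x_i\sim\cN(\sigma_i\mu,I_d)$ independently, with $\rho=|\mu|^2>0$. Let $G=([n],E)$ be an independent Erd\H{o}s--R\'enyi graph $\mathcal G(n,\alpha/n)$ with $\alpha=ad$. We observe $G$ and
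\begin{equation}\label{model}
s_{ij}=\frac{x_i\cdot x_j}{\sqrt d}+\sqrt\Delta\,\xi_{ij},\qquad (ij)\in E,
\end{equation}
where the $\xi_{ij}$ are independent standard Gaussians. The numbers $d,a,\rho,\Delta$ are known, and no item is labeled. We let $n\to\infty$ first, so that there are $O(n)$ measurements, and then $d\to\infty$. Estimates $\hat\sigma_i\in\{\pm1\}$ of the labels and $\hat s_{ij}$ of the similarities are judged by
\[
\ov=\Big|\frac1n\sum_i\hat\sigma_i\sigma_i\Big|,\qquad
\mse=\frac1{n(n-1)}\sum_{i\ne j}\Big(\hat s_{ij}-\frac{x_i\cdot x_j}{\sqrt d}\Big)^2 .
\]

The answer involves two numbers. The first is the fraction of the variance that is reconstructed in the directions orthogonal to $\mu$:
\begin{equation}\label{qstar}
q_*=\tfrac12\Big(a-\sqrt{(a-2)^2+4\Delta}\Big)_+ .
\end{equation}
For the second, let $Z$ denote a standard Gaussian and put $F(t)=\EE\tanh(t+\sqrt tZ)$. This function is concave \cite{DAM}, with $F(0)=0$ and $F'(0)=1$. Hence
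\[
\Psi(\chi)=(1-\chi)\Big[1+\rho(2-\chi)+\rho(1-\chi)^2\,\frac{F(\rho\chi)}{\chi}\Big]
\]
decreases strictly on $[0,1]$, from $(1+\rho)^2$ to $0$. Define $\chi_*\in[0,1]$ and $\ov_*$ by
\begin{equation}\label{ovstar}
\Psi(\chi_*)=\min\Big\{\frac{\Delta+1-q_*^2}{a},\,(1+\rho)^2\Big\},\qquad
\ov_*=\erf\sqrt{\rho\chi_*/2}.
\end{equation}

\subsection{Motivation and related work}

The model of \cite{SLKZ} is a labeled stochastic block model \cite{HLM}. For two symmetric clusters its threshold is now established: the lower bound is in \cite{LMX}, and the weighted non-backtracking matrix was analyzed in \cite{SM}, following \cite{BLM}. The optimal overlap is known for the symmetric two-community block model \cite{MNS,YP}. These optimality results concern observations that are independent given the labels, and they do not apply to (\ref{model}).

The closest work on (\ref{model}) is that of Couillet, Chatelain and Le Bihan \cite{CCL}, extending \cite{ZCCL}. They study the eigenvectors of a Gram matrix of which a constant fraction of the entries is kept, with $d$ proportional to $n$. When $d/n$ is small, their spectral transition is at $\alpha\approx d/(1+\rho)^2$. So the location of our threshold was known for a spectral method in a denser regime. To our knowledge, it was not known to be a limit for all estimators, and the best overlap above it was unknown. Clustering with access to all the data is studied in \cite{Lesieur}.

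Model (\ref{model}) is also a matrix completion problem. Error bounds with unspecified constants are given in \cite{KMO}, and sharp spectral thresholds at bounded degree in \cite{BCN}. Equations of the kind that defines $q_*$ were derived by non-rigorous methods in \cite{KKMSZ}, which predicted noiseless completion at the parameter-counting bound. Belief propagation with Gaussian messages was proposed for that problem in \cite{OK}. Our statement on $\mse$ is a by-product, and it does not determine the overlap: the clusters occupy one coordinate out of $d$, whose contribution to $\mse$ vanishes.

We borrow several ideas. The Gaussianity of random projections is shown with two replicas, as in \cite{DF}. A neighborhood is withheld from a coarse estimator before a local refinement, as in \cite{MNS}. A convex program suppresses atypical vertices at large degree, in the spirit of \cite{MS}. Our main step is a description of the posterior on a tree that stays accurate in the one informative coordinate. It uses an analogue of the least favorable direction of semiparametric statistics.

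\subsection{Outline and main results}

\begin{theorem}\label{main}
Fix $a>0$, $\rho>0$ and $\Delta\ge0$. For every $\epsilon>0$ there is $d_0$ such that the following holds for each fixed $d\ge d_0$.
\begin{itemize}
\item[(i)] There is a randomized algorithm, depending on the parameters and running in time polynomial in $n$, for which
\[
\liminf_{n\to\infty}\EE\ov\ge\ov_*-\epsilon,\qquad \limsup_{n\to\infty}\EE\mse\le1-q_*^2+\epsilon .
\]
\item[(ii)] Suppose that $\Delta>0$, or that $\Delta=0$ and $a\notin[1,2)$. Then all estimators, whatever their running time, satisfy
\[
\limsup_{n\to\infty}\EE\ov\le\ov_*+\epsilon,\qquad \liminf_{n\to\infty}\EE\mse\ge1-q_*^2-\epsilon .
\]
\end{itemize}
\end{theorem}

By (\ref{ovstar}), $\ov_*>0$ if and only if
\begin{equation}\label{ac}
a>a_c:=\frac{1+\Delta}{(1+\rho)^2}.
\end{equation}
Since $a_c<1$ when $\Delta=0$, this is the exact threshold for a positive limiting overlap at every noise level. For comparison, independent measurements with laws $\cN(\pm\rho/\sqrt d,1+\Delta)$ have the same means and limiting variance as (\ref{model}). The formula of \cite{SLKZ} puts their threshold at $\alpha\sim(1+\Delta)d/\rho^2$. Dependence thus saves a factor $(1+1/\rho)^2$ in the number of measurements.

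For $a\le1+\Delta$ we have $q_*=0$, and the $d-1$ uninformative coordinates act in (\ref{ovstar}) as noise of variance $1$. For larger $a$, this variance drops to $1-q_*^2$. If $\Delta=0$, it vanishes at $a=2$, that is, with about $nd$ measurements. Then $\ov_*=\erf\sqrt{\rho/2}$, which is the overlap of an observer who knows $\mu$ and every $x_i$.

Section \ref{sec:alg} describes the algorithm. Section \ref{sec:bp} analyzes belief propagation and proves (ii). Section \ref{sec:init} analyzes the initialization and proves (i).

\section{Algorithms}\label{sec:alg}

The measurements are invariant under rotations, so we take $\mu=\sqrt\rho\,e_1$. We write $x=(y,z)\in\RR\times\RR^{d-1}$, and use superscripts $y,z$ for the two parts of other vectors. The densities of $x$ and $y$ are $\pi$ and $\pi_y$, and $X$ is the matrix with rows $x_i$. We put $\Sigma=\EE xx^\top=\diag(\lambda_1,\dots,\lambda_d)$, so that $\lambda_1=\lambda:=1+\rho$ and $\lambda_l=1$ for $l\ge2$.

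\subsection{Belief propagation}

The posterior of $y$ given the scalar observation $b=\gamma y+\sqrt\gamma Z$ is $\pi_{b,\gamma}(y)\propto\pi_y(y)e^{by-\gamma y^2/2}$. The posterior means of $\sigma$ and $y$ are
\[
\tanh\frac{\sqrt\rho\,b}{1+\gamma}\qquad\text{and}\qquad
\eta(b,\gamma)=\frac1{1+\gamma}\Big(b+\sqrt\rho\tanh\frac{\sqrt\rho\,b}{1+\gamma}\Big).
\]
Put $\chi=\gamma/(1+\gamma)$. Given $\sigma$, the argument of $\tanh$ has law $\cN(\rho\chi\sigma,\rho\chi)$. Conditioning on $\sigma$ shows that the mean posterior variance of $y$ is $1-\chi+\rho(1-\chi)^2(1-F(\rho\chi))$. Therefore
\begin{equation}\label{scalar}
P(\gamma):=\EE\,\eta(b,\gamma)^2=\gamma\Psi(\chi),\qquad
\EE\big|\EE[\sigma\mid b]\big|=\EE[\sigma\sign b]=\erf\sqrt{\rho\chi/2}.
\end{equation}

The algorithm passes a vector $h=(h^y,h^z)$ along each directed edge. It also tracks two numbers $(q,p)$, which are updated by
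\begin{equation}\label{SE}
\frac{q^+}{1-q^+}=\frac{aq}{\Delta+1-qq^+},\qquad \gamma=\frac{ap}{\Delta+1-qq^+},\qquad p^+=P(\gamma),
\end{equation}
with $q^+\in[0,1)$. Suppose that a vertex receives $h_1,\dots,h_N$ along edges with measurements $s=(s_1,\dots,s_N)$. Let $H$ be the matrix with rows $H_j=h_j^z/\sqrt d$, and let $k_j=h_j^y/\sqrt d$. With $\tau=\Delta+1-q$, the vertex computes
\begin{equation}\label{BP}
R=(\tau I+HH^\top)^{-1},\qquad b=k^\top Rs,\qquad h^+=\big(\eta(b,\gamma),\,H^\top Rs\big).
\end{equation}
The vector sent from $i$ to $j$ is computed from the neighbors of $i$ other than $j$. In the last of $T$ rounds, $i$ uses all its neighbors and obtains $b_i$ and $h_i$. The outputs are $\hat\sigma_i=\sign b_i$ and $\hat s_{ij}=h_i^z\cdot h_j^z/\sqrt d$, the latter clipped at a large constant.

\begin{lemma}\label{fixed}
Let $p_0>0$ and $q_0\in[0,1]$, with $q_0>0$ if $q_*>0$. If $\Delta=0$, assume $a<1$ and $q_0<1$. Then the iterates of (\ref{SE}) satisfy $q_T\to q_*$ and $\gamma_T/(1+\gamma_T)\to\chi_*$.
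\end{lemma}

\begin{IEEEproof}
If $q=0$ then $q^+=0$. Otherwise the first equation reads $\frac\tau q\frac{q^+}{1-q^+}+q^+=a$. So $q^+$ is unique, and it is continuous and increasing in $q$. For $0<q<1$, the difference $q^+-q$ has the sign of $q^2-aq+a-1-\Delta$, which is the sign of $q_*-q$. Thus $q_T\to q_*$.

The function $P$ is increasing, and $P(\gamma)/\gamma$ is strictly decreasing. For fixed $c>0$, the iteration $\gamma\mapsto cP(\gamma)$ therefore converges from any positive start to its largest fixed point, which is continuous in $c$. Compare (\ref{SE}) with these iterations for $c$ slightly above and slightly below $a/(\Delta+1-q_*^2)$.
\end{IEEEproof}

\subsection{Non-backtracking messages}\label{sec:nb}

Zero is a fixed point of (\ref{BP}), so an informative start is needed. In constructing it we assume $\Delta>0$ and $a>a_c$. Put
\[
\beta_l=\lambda_l\sqrt{a/(1+\Delta)},\qquad J=\diag(J_1,\dots,J_d)=(\sqrt d/\alpha)\,\Sigma^{-1}.
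\]
Let $\cV$ be the span of the $e_l$ with $\beta_l>1$. Thus $\cV=\RR^d$ if $a>1+\Delta$, and $\cV=\RR e_1$ otherwise.

On a Galton--Watson tree with Poisson$(\alpha)$ offspring, carrying points and measurements as in (\ref{model}), define at each vertex
\begin{equation}\label{W}
W^0=x,\qquad W^{t+1}=J\sum_{j\text{ child}}s_jW_j^t .
\end{equation}
This is a Kesten--Stigum martingale \cite{KS}. For large $d$, its coordinates in $\cV$ converge to a limit $W$ (Lemma \ref{tree}). Let $v_l=\lambda_l/(\beta_l^2-1)$, and let $g\sim\cN(0,I_d)$ be independent. Belief propagation is started from
\begin{equation}\label{start}
h^y=\sqrt{p_0}\,\sign(W^y+g^y),\qquad h^z=\sqrt{q_0d}\;\frac{W^z+g^z}{|W^z+g^z|},
\end{equation}
where $\sqrt{p_0}=\EE[y\sign(y+\sqrt{1+v_1}Z)]>0$ and $q_0=1/(2+v_2)$. If $\cV=\RR e_1$, we instead set $q_0=0$ and $h^z=0$.

On the graph, let $(B_t)_{ij}$ be $(\sqrt d/\alpha)^t$ times the sum, over non-backtracking walks of length $t$ from $i$ to $j$, of the product of the measurements along the walk. The matrix $B_t$ is symmetric. The analogue of (\ref{W}) is the matrix $W^t=B_tX\Sigma^{-t}$, with rows $W_i^t$. It involves the unknown $X$, and the next procedure estimates it up to the group $\cO=O(1)\times O(d-1)$.

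\subsection{The initialization}\label{sec:steps}

The constants $t_0,m_0,\delta,K,t$ do not depend on $n$ and are chosen in Section \ref{sec:init}. Let $A_{ij}=s_{ij}/\sqrt{\alpha(1+\Delta)}$ on edges, and $A_{ij}=0$ elsewhere. The \emph{coarse embedding} of a measurement graph is obtained by solving, to within an additive error of $1$, the convex program
\begin{equation}\label{sdp}
\min\big\{\tr\,[B_{t_0}(A-2I-\Lambda)B_{t_0}]_+\ :\ \Lambda\text{ diagonal},\ \|\Lambda\|_F^2\le\delta n\big\}.
\end{equation}
Here $[\cdot]_+$ is the positive part of a symmetric matrix. Call $M$ the positive part obtained. Let the columns of $U$ be its orthonormal eigenvectors with eigenvalue above $m_0/(4\lambda)$. The embedding $\psi_i$ is the $i$-th row of $\sqrt nU$, replaced by zero if its norm exceeds $K$.

The initialization has three steps.
\begin{enumerate}
\item Split $[n]$ into fixed blocks $S_0,S_1,\dots$ of sizes between $n^{1/3}$ and $2n^{1/3}$. For each $m\ge1$ perform the following run on $S=S_0\cup S_m$. Delete the vertices at distance less than $t$ from $S$, and compute the coarse embedding $\psi$ of what remains. Set $\psi=0$ on the deleted vertices. In the original graph, let $\Xi$ consist of the rows of $B_t\psi$ indexed by $S$. Take its first $\dim\cV$ left singular vectors, and multiply the $l$-th by $(|S|\,\EE(e_l\cdot W^t)^2)^{1/2}$, the expectation being on the tree. These are the columns of $\hat W^{(m)}$.
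\item Multiply $\hat W^{(m)}$ by the element of $\cO$ that brings it closest to $\hat W^{(1)}$ on $S_0$ in Frobenius norm. This gives $\hat W_i\in\cV$ for $i\in S_m$. On $S_0$ use the first run.
\item For each directed edge put
\begin{equation}\label{cav}
\hat W_{j\to i}=(I-s_{ij}^2J^2)^{-1}(\hat W_j-s_{ij}J\hat W_i),
\end{equation}
and apply (\ref{start}) to $\hat W_{j\to i}$ with a fresh $g$.
\end{enumerate}

\section{Properties of belief propagation}\label{sec:bp}

\subsection{One step on a tree}

In this subsection limits are taken as $d\to\infty$, in probability unless stated otherwise. A sequence of random variables is \emph{tame} if each of its absolute moments stays bounded for large $d$. A tame sequence that tends to zero does so in every $L^r$. If $v\in\RR^{d-1}$ has a rotation-invariant law and $u$ is independent of $v$, then
\begin{equation}\label{rot}
\EE|u\cdot v|^r\le C_r\,\EE|u|^r\;\EE\big(|v|/\sqrt d\big)^r .
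\end{equation}
We also use the Otto--Villani theorem \cite{OV}. If $\nu'$ satisfies a logarithmic Sobolev inequality with constant $c$, the quadratic Wasserstein distance obeys
\begin{equation}\label{OV}
\mathcal W_2(\nu,\nu')^2\le c^2\int\Big|\nabla\log\frac{d\nu}{d\nu'}\Big|^2d\nu .
\end{equation}
We may take $c=1$ for a Gaussian with covariance at most $I$. The law $\pi_{b,\gamma}$ is the convolution of $\cN(0,1/(1+\gamma))$ with a two-point law of diameter at most $2\sqrt\rho$. By \cite{BGMZ}, its constant is bounded in terms of $\rho$ and $\gamma$ only.

\begin{definition}
A \emph{message} consists of a point $x\sim\pi$, an observation $D$ and a vector $h=h(D)$. We require that $O(d-1)$ acts on observations, that its joint action on $z$ and $D$ preserves the law of $(x,D)$, and that $h$ is equivariant. Let a prime denote a conditionally independent copy given $D$. A sequence of messages has \emph{type $(q,p)$} if $h^y$ and $|h^z|/\sqrt d$ are tame and
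\[
\frac{|h^z|^2}d\to q,\quad\frac{z\cdot h^z}d\to q,\quad\frac{z\cdot z'}d\to q,\qquad
h^y-\EE[y\mid D]\to0,\quad\EE(h^y)^2\to p .
\]
\end{definition}

When $\Delta=0$ we need one more property. A message is \emph{smooth} if there is a finer observation $\tilde D$, also compatible with rotations, which determines $D$ and $y$, and given which $z\sim\cN(z^0,\Pi)$. Here $\Pi$ must be an orthogonal projector of rank $(\kappa+o(1))d$, uniformly, for some $\kappa>0$. When $\Delta>0$ we simply set $\tilde D=(D,x)$, $z^0=z$, $\Pi=0$ and $\kappa=0$.

In both cases write $x^0=(y,z^0)$ and $\bar x=(\bar y,\bar z)=\EE[x\mid D]$. The definitions give
\begin{equation}\label{res}
\frac{|z^0-h^z|^2}d\to1-q-\kappa,\qquad\frac{(z^0-h^z)\cdot(z^{0\prime}-h^z)}d\to0,\qquad\frac{|\bar z-h^z|^2}d\to0 ,
\end{equation}
where the third quantity is the conditional mean of the second. In particular $\tau\ge\Delta+\kappa>0$.

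\begin{proposition}\label{step}
Let $(x_j,D_j,h_j)_{j\le N}$ be independent copies of a message of type $(q,p)$, smooth if $\Delta=0$, with $N$ deterministic and $N/d\to a$. Let $x$ be an independent point with label $\sigma$, and let $s_j$ be its measurement (\ref{model}) with $x_j$. Put $D^+=(s_j,D_j)_{j\le N}$ and define $b,h^+$ by (\ref{BP}). Then $(x,D^+,h^+)$ has the type $(q^+,p^+)$ given by (\ref{SE}). Moreover, $(y,b)$ converges in law to $(y,\gamma y+\sqrt\gamma Z)$, and
\[
\EE[\sigma\mid D^+]-\tanh\frac{\sqrt\rho\,b}{1+\gamma}\to0 .
\]
\end{proposition}

The proposition describes both the update (\ref{BP}) and the exact posterior, so it serves for both halves of Theorem \ref{main}. We prove it by comparing the posterior score with that of a linear regression.

Let $\cD=(D_j)_{j\le N}$, and let $f_j(\cdot\mid x)$ be the density of $s_j$ given $x$ and $D_j$. The posterior density is proportional to $\pi(x)\prod_jf_j(s_j\mid x)$. With $r_j=s_j-x\cdot h_j/\sqrt d$, define $\cE$ by
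\begin{equation}\label{score}
\nabla_x\log\Big(\pi(x)\prod_jf_j(s_j\mid x)\Big)=\nabla\log\pi(x)+\frac1{\tau\sqrt d}\sum_jr_jh_j+\cE .
\end{equation}
If $\Delta=0$, derivatives are taken in the weak sense. Given the $\tilde D_j$, the likelihood is smooth in $x$ outside subspaces of codimension at least two, and its score, computed in (\ref{sc1}), is square integrable for large $d$. So the joint density is weakly differentiable in $x$, and averaging over the $\tilde D_j$ replaces the score by its conditional expectation.

\begin{lemma}\label{scorelemma}
Let $\theta\in\RR^d$ be $\cD$-measurable. Suppose that, uniformly in $j$, the variables $|\theta|$, $\theta\cdot x_j^0$ and $\theta\cdot h_j$ are tame and $\theta\cdot(\bar x_j-h_j)\to0$. Then $\EE(\theta\cdot\cE)^2\to0$.
\end{lemma}

\begin{IEEEproof}
Fix $j$ and let $\cC=(x,\cD)$. Given $\cC$ and $\tilde D_j$, we have $r_j=Y+\sqrt\omega\,\zeta$, where $\zeta$ is standard Gaussian and
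\[
Y=x\cdot(x_j^0-h_j)/\sqrt d,\qquad\omega=\Delta+|\Pi_jz|^2/d .
\]
Here $\omega\to\omega_0:=\Delta+\kappa>0$, and $1/\omega$ is tame. Put $V=\theta\cdot x_j^0$. Differentiating the Gaussian density gives
\begin{equation}\label{sc1}
\sqrt d\;\theta\cdot\nabla_x\log f_j(s_j\mid x)
=\EE\Big[\frac{V\zeta}{\sqrt\omega}+(\zeta^2-1)\frac{\theta^z\cdot\Pi_jz}{\omega\sqrt d}\ \Big|\ r_j,\cC\Big].
\end{equation}
The second term is $O(d^{-1/2})$ in $L^2$, because $z$ is independent of $(\theta,\Pi_j)$. Let $\varphi_\omega$ be the density of $\cN(0,\omega)$. The first term has conditional mean $G_1(r_j)/G_0(r_j)$, where
\[
G_0(r)=\EE[\varphi_\omega(r-Y)\mid\cC],\qquad G_1(r)=-\EE[V\varphi'_\omega(r-Y)\mid\cC].
\]

Let $\phi$ be bounded and continuous, with mean zero under $\cN(0,\tau-\omega_0)$. Resampling $\tilde D_j$ given $D_j$, we have
\[
\EE\big(\EE[V\phi(Y)\mid\cC]\big)^2=\EE[VV'\phi(Y)\phi(Y')].
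\]
Integrate first over $x$, which is independent of everything else on the right. Up to a vanishing contribution from $y$, the pair $(Y,Y')$ is then Gaussian. By (\ref{res}) its covariance tends to $(\tau-\omega_0)I_2$. Since $VV'$ is tame, the right side tends to zero. The same holds with $1$ in place of $V$.

Replacing $\omega$ by $\omega_0$ changes $G_0$ and $G_1$ by $o(1)$ in $L^2$. So for each fixed $r$, with $\bar V=\EE[V\mid\cC]=\theta\cdot\bar x_j$,
\[
G_0(r)-\varphi_\tau(r)\to0,\qquad G_1(r)-\bar V\frac r\tau\varphi_\tau(r)\to0\qquad\text{in }L^2 .
\]
As $G_0$ is the conditional density of $r_j$,
\[
\EE\Big|\frac{G_1(r_j)}{G_0(r_j)}-\frac{\bar Vr_j}\tau\Big|=\int\EE\Big|G_1(r)-\bar V\frac r\tau G_0(r)\Big|\,dr\to0 .
\]
Indeed, bounded convergence applies on compact sets, and the tails are uniformly small because $r_j$ and the variable on the left are tame. Tameness also upgrades this convergence to $L^2$. Thus
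\[
\varepsilon_j:=\sqrt d\;\theta\cdot\nabla_x\log f_j(s_j\mid x)-(\theta\cdot h_j)r_j/\tau\to0\qquad\text{in }L^2 .
\]

Now $\theta\cdot\cE=d^{-1/2}\sum_j\varepsilon_j$. Given $\cC$, the $\varepsilon_j$ are independent. Scores have mean zero, so $\EE[\varepsilon_j\mid\cC]=-(\theta\cdot h_j)\,x\cdot(\bar x_j-h_j)/(\tau\sqrt d)$. Hence
\[
\EE(\theta\cdot\cE)^2\le\frac1d\sum_j\EE\varepsilon_j^2+\frac\lambda{\tau^2d^2}\,\EE\Big|\sum_j(\theta\cdot h_j)(\bar x_j-h_j)\Big|^2 .
\]
The first term vanishes. The $y$-part of the last sum is $o(d)$ in $L^2$ by the triangle inequality. For its $z$-part, write $\bar z_j-h_j^z=\ell_jo_j$ with independent uniform unit vectors $o_j$. The matrix $\Omega$ with rows $o_j$ has tame operator norm, since $N=O(d)$. The squared norm of the $z$-part is at most $\|\Omega\|^2\sum_j(\theta\cdot h_j)^2\ell_j^2$, whose mean is $o(d^2)$ by (\ref{res}).
\end{IEEEproof}

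\begin{IEEEproof}[Proof of Proposition \ref{step}]
\emph{Moments.} Equivariance is clear. Since $\|H^\top R\|\le1/(2\sqrt\tau)$, the variable $|h^{+z}|/\sqrt d$ is tame. Let $X_c$ have rows $x_j$, so that $b=x\cdot X_c^\top Rk/\sqrt d+\sqrt\Delta\,\xi\cdot Rk$. The vectors $x,\xi$ are subgaussian and independent of $(X_c,R,k)$, while $\|X_c\|/\sqrt d$ and $|k|$ are tame. So $b$ and $h^{+y}$ are tame.

\emph{Two limits.} Let $Q=(I+H^\top H/\tau)^{-1}$. The rows of $H$ are independent and rotation-invariant, with squared norms tending to $q$. By the Marchenko--Pastur theorem \cite{MP}, $\tr Q/d$ tends to the positive solution $v$ of $1/v=1+aq/(\tau+qv)$. This solution is $v=1-q^+$, and $\tau+qv=\Delta+1-qq^+$.

Let a superscript $(j)$ mean that child $j$ is omitted. The Schur complement formula gives $1/R_{jj}=\tau+H_jQ^{(j)}H_j^\top$. This tends to $\tau+qv$, because $H_j$ is independent of $Q^{(j)}$. Hence $\sum_jk_j^2R_{jj}\to\gamma$. Changing the signs of rows of $H$ preserves the law of $(H,k)$, so
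\[
\EE\Big(\sum_{j\ne l}k_jk_lR_{jl}\Big)^2=2\,\EE\sum_{j\ne l}k_j^2k_l^2R_{jl}^2\le\frac2{\tau^2}\sum_j\EE k_j^4=O(1/d).
\]
Thus $k^\top Rk\to\gamma$.

\emph{The posterior of $z$.} By (\ref{rot}) and (\ref{res}), Lemma \ref{scorelemma} applies to $\theta=e_2$. By symmetry, $\EE|\cE^z|^2=o(d)$. Since $h^{+z}=QH^\top s/\tau$, the $z$-part of (\ref{score}) equals
\[
-Q^{-1}(z-h^{+z})-yH^\top k/\tau+\cE^z .
\]
The sign symmetry gives $\EE|H^\top k|^2=O(1)$. The score of the marginal posterior of $z$ is the conditional mean of this expression given $(z,D^+)$. By (\ref{OV}), the mean squared Wasserstein distance from that posterior to $\cN(h^{+z},Q)$ is $o(d)$. We may therefore write
\[
z=h^{+z}+Q^{1/2}g+o(\sqrt d),\qquad z'=h^{+z}+Q^{1/2}g'+o(\sqrt d),
\]
with errors in $L^2$, where $g,g'$ are standard Gaussian vectors independent of each other and of $D^+$. As $|z|^2/d\to1$, the three quantities $|h^{+z}|^2/d$, $z\cdot h^{+z}/d$ and $z\cdot z'/d$ tend to $1-v=q^+$.

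\emph{The posterior of $y$.} Take $\theta=(1,-u)$ with $u=H^\top Rk$. The Sherman--Morrison formula gives
\[
u-u^{(j)}=R_{jj}\,Q^{(j)}H_j^\top\,\frac{h_j^y-h_j^z\cdot u^{(j)}}{\sqrt d}.
\]
The vector $u^{(j)}$ has tame norm and is independent of child $j$. By (\ref{rot}), $\sqrt d\,|u-u^{(j)}|$ is tame. Apply (\ref{rot}) to $u^{(j)}$, and Cauchy--Schwarz to $u-u^{(j)}$, against each of $z_j^0$, $h_j^z$ and $\bar z_j-h_j^z$. This verifies the hypotheses of Lemma \ref{scorelemma}.

Since $k-Hu=\tau Rk$, the scalar product of (\ref{score}) with $\theta$ is
\begin{align*}
&(\log\pi_y)'(y)+u\cdot z+k^\top R(s-ky-Hz)+\theta\cdot\cE\\
&\qquad=(\log\pi_y)'(y)+b-(k^\top Rk)\,y+\theta\cdot\cE .
\end{align*}
The explicit terms in $z$ have cancelled. The vector $\theta$ is $D^+$-measurable and has first coordinate $1$. Integration by parts against functions of $y$ then shows that the marginal posterior score of $y$ is the conditional mean of this expression given $(y,D^+)$. It differs from the score of $\pi_{b,\gamma}$ by $o(1)$ in $L^2$. By (\ref{OV}),
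\begin{equation}\label{ypost}
\EE\,\mathcal W_2\big(\mathrm{Law}(y\mid D^+),\pi_{b,\gamma}\big)^2\to0 .
\end{equation}
Integrating the Lipschitz functions $y$ and $\EE[\sigma\mid y]=\tanh(\sqrt\rho\,y)$ gives the assertions on $\EE[y\mid D^+]$ and $\EE[\sigma\mid D^+]$.

\emph{The law of $b$.} By (\ref{ypost}), any subsequential limit of the law of $(y,b)$ has the form $\pi_y(y)e^{by-\gamma y^2/2}\,dy\,\nu(db)$ for a positive measure $\nu$. Its first marginal is $\pi_y$, so $\int e^{by}\nu(db)=e^{\gamma y^2/2}$ for almost every $y$. Uniqueness of Laplace transforms gives $\nu=\cN(0,\gamma)$. Thus in the limit $b\sim\cN(\gamma y,\gamma)$ given $y$. By tameness, $\EE(h^{+y})^2\to P(\gamma)$.
\end{IEEEproof}

The proposition can be iterated on a Poisson$(\alpha)$ tree of fixed depth $T$. With probability $1-O(d^Te^{-cd^{1/3}})$, this tree can be coupled to one whose offspring law is conditioned on $|N-ad|\le d^{2/3}$. The proposition holds for every deterministic sequence $N$ in this window. It therefore holds for the conditioned law, with $N$ included in the observation. We make this replacement whenever we iterate.

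\subsection{Proof of Theorem \ref{main}(ii)}

By exchangeability, every estimator satisfies
\begin{equation}\label{pair}
(\EE\ov)^2\le\EE\ov^2\le\frac1n+\EE\big|\EE[\sigma_1\sigma_2\mid G,s]\big| .
\end{equation}
If $\Delta=0$ and $a\ge2$, reveal $x_1$ and $x_2$. The last term is then at most $(\erf\sqrt{\rho/2})^2=\ov_*^2$, and the bound on $\mse$ is trivial.

In the other cases, reveal all points outside the balls of a fixed radius around vertices $1$ and $2$. As $n\to\infty$, these balls and their boundaries converge in total variation to two independent Poisson trees. The graph is independent of the points. So, given the revealed points and all measurements, $x_1$ and $x_2$ are independent, each with the posterior of the root of a tree with observed leaves.

If $\Delta>0$, a leaf with $D=h=x$ is a message of type $(1,\lambda)$.

If $\Delta=0$ and $a<1$, we start at the parents of the leaves, and also reveal their coordinate $y$. Their vector $z$ is then a standard Gaussian conditioned on $N$ linear equations. With $h=\EE[x\mid D]$, this is a smooth message of type $(a,\lambda)$, with $\kappa=1-a$. All later messages are smooth for the same reason, with $\tilde D^+=(D^+,y,x_1,\dots,x_N)$.

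Apply Proposition \ref{step} $T$ times, and let $D$ be the observation at the root. By (\ref{scalar}), as $d\to\infty$,
\[
\EE\big|\EE[\sigma\mid D]\big|\to\erf\sqrt{\frac{\rho\gamma_T}{2(1+\gamma_T)}} .
\]
The square of the left side bounds the upper limit in $n$ of (\ref{pair}). Similarly, the lower limit of $\EE\mse$ is at least $(\|\Sigma\|_F^2-\|\EE\bar x\bar x^\top\|_F^2)/d$. By rotation invariance this tends to $1-q_T^2$. Lemma \ref{fixed} completes the proof on choosing $T$ large. \hfill\IEEEQED

\section{Properties of the initialization}\label{sec:init}

Until the last subsection we assume $\Delta>0$ and $a>a_c$. ``With high probability'' refers to $n\to\infty$ at fixed $d$. We use the standard local law of large numbers: averages over vertices or edges of a fixed local statistic converge in probability to their expectations on the Poisson tree. It applies to the unbounded statistics below because their moments are bounded uniformly in $n$.

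\begin{proposition}\label{init}
Let $d$ be large enough. For every $\epsilon>0$, the constants in Section \ref{sec:steps} can be chosen, with $t\ge1/\epsilon$, so that the following has probability at least $1-\epsilon$ for all large $n$. For some $O\in\cO$, the vector $O\hat W_i$ is within $\epsilon$ of the projection of $W_i^t$ on $\cV$ for all but $\epsilon n$ vertices $i$.
\end{proposition}

\subsection{The martingale on the tree}

\begin{lemma}\label{tree}
Let $w_t=e_l\cdot W^t$ on the tree.
\begin{itemize}
\item[(a)] $(w_t)$ is a martingale, $\EE[w_tx]=\lambda_le_l$, and uniformly in $t$,
\begin{equation}\label{second}
\EE w_{t+1}^2=\lambda_l+\big(\beta_l^{-2}+O(1/d)\big)\EE w_t^2 .
\end{equation}
\item[(b)] If $\beta_l>1$, then $\EE w_t^4$ is bounded uniformly in $t$ and in large $d$.
\item[(c)] The vector (\ref{start}), with $D=h$, is a message of type $(q_0,p_0)$.
\end{itemize}
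\end{lemma}

\begin{IEEEproof}
Let a tilde refer to one child. Given $x$, the variable $w_{t+1}$ is compound Poisson, with cumulants
\[
c_r(x)=\alpha J_l^r\,\EE[s^r\tilde w_t^{\,r}\mid x].
\]
By induction $c_1(x)=e_l\cdot x$. The case $t=0$ of this identity, applied in the last generation, gives the martingale property. Next,
\begin{equation}\label{c2}
c_2(x)=\frac1{a\lambda_l^2}\Big(\frac1d\,x^\top\EE[\tilde w_t^2\tilde x\tilde x^\top]\,x+\Delta\,\EE\tilde w_t^2\Big).
\end{equation}
By (\ref{model}) and (\ref{W}), $\tilde w_t$ is an affine function of $\tilde x$ whose coefficients are independent of $\tilde x$. The coordinates of $\tilde x$ are independent, symmetric and subgaussian. Conditioning on the coefficients gives
\[
\EE[\tilde w_t^2\,\tilde x^\top\Sigma\tilde x]=(d+O(1))\,\EE w_t^2,\qquad\EE[s^4\tilde w_t^4]\le C\,\EE w_t^4 .
\]
The first relation proves (\ref{second}). The second gives $\EE c_4\le C\,\EE w_t^4/d$.

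Let $\beta_l>1$ and let $d$ be large. By (\ref{second}), the second moments are bounded. Since $c_2$ is a nonnegative constant plus a sum of squares of linear forms, $\EE c_2^2\le C(\EE c_2)^2$. Therefore
\[
\EE(w_{t+1}-e_l\cdot x)^4=3\,\EE c_2^2+\EE c_4\le C+C\,\EE w_t^4/d .
\]
This proves (b), and $w_t$ converges in $L^4$.

The limit $w$ satisfies the same recursion. As $d\to\infty$, (\ref{second}) gives $\EE w^2\to\lambda_l/(1-\beta_l^{-2})=\lambda_l+v_l$. By (b), the matrix in (\ref{c2}) has bounded operator norm, so $c_2(x)\to v_l$ in $L^2$. Also $\EE c_4\to0$ and $c_3^2\le c_2c_4$. By Lyapunov's theorem, $w-e_l\cdot x$ is asymptotically $\cN(0,v_l)$ given $x$. The cumulants also show that the second and fourth moments of $w$ and of $w-e_l\cdot x$ converge to those of their limits.

Suppose $\cV=\RR^d$. A rotation-invariant vector $u\in\RR^{d-1}$ satisfies $\EE|u|^4=\frac13(d^2-1)\,\EE u_1^4$. Applied to $W^z$ and $W^z-z$, this shows that $|W^z|^2/d\to1+v_2$ and $|W^z-z|^2/d\to v_2$ in $L^2$. Hence $z\cdot W^z/d\to1$, and $z\cdot h^z/d\to q_0$. The last limit is trivial if $\cV=\RR e_1$.

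Given $D$, the law of $z$ is invariant under the rotations fixing $h^z$. So the parts of $z$ and $z'$ orthogonal to $h^z$ have scalar product $o(d)$, and $z\cdot z'/d\to q_0$. By invariance, $h^z$ is independent of $(y,h^y)$. Finally, the law of $(y,h^y)$ is invariant under a joint change of sign. Thus $\EE[y\mid D]=\EE[y\sign h^y]\sign h^y$, and the coefficient tends to $\sqrt{p_0}$.
\end{IEEEproof}

\subsection{The coarse embedding}

We need two results of Benaych-Georges, Bordenave and Knowles \cite[Theorem 2.5 and Lemma 4.1]{BBK}. Let $Y$ be a symmetric $n\times n$ matrix with independent centered upper triangular entries. Suppose that $\sum_j\EE Y_{ij}^2\le1$, $\EE Y_{ij}^2\le K_1/n$ and $|Y_{ij}|\le1/K_2$, where $K_1\ge1$ and $\max(2,K_2)\le n^{1/13}K_1^{-1/12}$. First, the non-backtracking matrix of $Y$ has spectral radius at least $1+\epsilon$ with probability at most $Cn^{3-cK_2\log(1+\epsilon)}$, for universal $C,c>0$. Second, for any symmetric $Y$, a number $u>\max|Y_{ij}|$ is an eigenvalue of that matrix exactly when the Bethe Hessian
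\[
\mathcal H(u)_{ij}=\mathbf 1_{i=j}\Big(1+\sum_l\frac{Y_{il}^2}{u^2-Y_{il}^2}\Big)-\frac{uY_{ij}}{u^2-Y_{ij}^2}
\]
is singular.

\begin{lemma}\label{dom}
For every $\delta>0$ and all large $d$, with high probability there is a diagonal $\Lambda$ such that $\|\Lambda\|_F^2\le\delta n$ and
\[
A\preceq2I+\Lambda+\frac{\beta_2}nXX^\top .
\]
\end{lemma}

\begin{IEEEproof}
Fix a small $\epsilon>0$. Write $A=A'+A''$, where $A'$ keeps the entries for which $|s_{ij}|\le d^{1/4}$ and both $x_i^\top\Sigma x_i$ and $x_j^\top\Sigma x_j$ are at most $(1+\epsilon)d$. The probability that a measurement is not kept decays faster than every power of $d$. Consequently
\[
\frac1n\sum_i\Big(\sum_j|A''_{ij}|\Big)^2\qquad\text{and}\qquad\big\|\EE[A''\mid X]\big\|_F^2
\]
converge in probability, as $n\to\infty$, to constants that vanish as $d\to\infty$. Also $A''\preceq\diag(\sum_j|A''_{ij}|)$ and $\EE[A\mid X]\preceq\beta_2XX^\top/n$.

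Condition on $X$ and put $Y=A'-\EE[A'\mid X]$. We have $|Y_{ij}|\le Cd^{-1/4}$ and $\EE Y_{ij}^2\le\sqrt d/n$. Since $X^\top X/n\to\Sigma$, with high probability $\sum_j\EE Y_{ij}^2\le1+2\epsilon$ for every $i$. Apply the first result above to $Y/\sqrt{1+2\epsilon}$. For large $d$, the non-backtracking spectral radius of $Y$ is less than $u=1+3\epsilon$ with high probability.

By the second result, $\mathcal H$ is nonsingular on $[u,\infty)$. It tends to $I$ at infinity, so $\mathcal H(u)\succeq0$. Write $u^2Y_{ij}/(u^2-Y_{ij}^2)=Y_{ij}+Y_{ij}^3/(u^2-Y_{ij}^2)$, and bound the matrix of cubic terms by its absolute row sums. For large $d$ this gives
\[
Y\preceq uI+\diag\Big(\sum_j\frac{Y_{ij}^2}{u-|Y_{ij}|}\Big)\preceq uI+\diag\Big(\sum_jY_{ij}^2\Big).
\]
The claimed matrix inequality therefore holds with
\[
\Lambda_{ii}=3\epsilon+\Big(\sum_jY_{ij}^2-1\Big)_++\sum_j|A''_{ij}|+\big\|\EE[A''\mid X]\big\| .
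\]
The entries of $\EE[A'\mid X]$ are $O(1/n)$, so each row norm of $Y$ is at most that of $A$ plus $O(n^{-1/2})$. Moreover, $\frac1n\sum_i(\sum_jA_{ij}^2-1)^2$ converges to a constant that vanishes as $d\to\infty$. Taking $\epsilon$ small and then $d$ large gives $\|\Lambda\|_F^2\le\delta n$.
\end{IEEEproof}

\begin{lemma}\label{coarse}
For large $d$, the constants $t_0,m_0,\delta,K$ can be chosen so that, for some $c>0$ and with high probability,
\[
\Big|\frac1n\sum_i(x_i\cdot\theta)\,\psi_i\Big|\ge c|\theta|\qquad\text{for all }\theta\in\cV .
\]
The same holds on $(1-o(1))n$ vertices with edge probability $\alpha/n$.
\end{lemma}

\begin{IEEEproof}
The number of vertices enters only through limits, so both statements have the same proof. Let $\beta_l>1$ and consider $f=W^te_l\in\RR^n$. In the local limit, an edge with measurement $s$ joins two independent trees, with martingales $w$ and $\tilde w$. The values of $f$ at its ends are $w_t+J_ls\tilde w_{t-1}$ and $\tilde w_t+J_lsw_{t-1}$. By Lemma \ref{tree}, the mean of their product with $s$ is
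\[
\frac{\lambda_l^2}{\sqrt d}+2J_l\Big((1+\Delta)\EE w_{t-1}^2+o(1)\Big)+O(J_l^2)
\]
as $d\to\infty$, uniformly in $t$. The limit in $n$ of $f^\top Af/n$ is $\sqrt{\alpha/(1+\Delta)}$ times this quantity, namely $\lambda_l\beta_l+2\,\EE w_{t-1}^2/\beta_l+o(1)$. By (\ref{second}), as $t,d\to\infty$, the limit of $f^\top(A-2I)f/n$ approaches
\[
\Big(\beta_l+\frac1{\beta_l}-2\Big)\frac{\lambda_l}{1-\beta_l^{-2}}>0 .
\]
Cross terms between different coordinates have limit zero, because changing the sign of one coordinate of every point preserves the model and the measurements.

We can thus fix $t_0$, $m_0>0$ and $C$, independent of large $d$, such that with high probability, for all $\theta\in\cV$ and $f=W^{t_0}\theta$,
\[
f^\top(A-2I)f\ge2m_0n|\theta|^2,\qquad\sum_if_i^4\le Cn|\theta|^4 .
\]
The second bound uses Lemma \ref{tree}(b) and rotation invariance. Choose $\delta=m_0^2/C$. By Cauchy--Schwarz, every $\Lambda$ allowed in (\ref{sdp}) has $|f^\top\Lambda f|\le m_0n|\theta|^2$. Since $B_{t_0}X\theta=W^{t_0}\Sigma^{t_0}\theta$, the matrix $M$ satisfies
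\[
(X\theta)^\top M(X\theta)\ge m_0n\qquad\text{for every unit }\theta\in\cV .
\]

By Lemma \ref{dom}, the value of (\ref{sdp}) is at most $\beta_2\|B_{t_0}X\|_F^2/n$, which converges to a constant. So $\tr M\le K_0$ for some $K_0=K_0(d)$, and $U$ has at most $K'=4\lambda K_0/m_0$ columns. As $|X\theta|^2\le2\lambda n$, the small eigenvalues of $M$ contribute at most $m_0n/2$ to the last display. Hence $|U^\top X\theta|^2\ge m_0n/(2K_0)$.

At most $K'n/K^2$ rows of $\sqrt nU$ are replaced by zero. By H\"older's inequality, this changes the average in the lemma by at most $C\sqrt{K'}(K'/K^2)^{1/4}$. Take $K$ large.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{init}}

Here constants may depend on $d$, but not on $t$ or $n$. We write $o_t(1)$ for a quantity tending to zero in probability when $n\to\infty$ and then $t\to\infty$.

Consider one run, and expose the edges incident to the deleted vertices by breadth-first search from $S$. Their expected number is $O(n^{1/3})$ for fixed $t$. With high probability they form a forest, which can be coupled with $|S|$ independent Poisson trees of depth $t$. Condition on the deleted set and on the shape of this forest. The remaining graph, with its points and measurements, is an instance of the model on $(1-o(1))n$ vertices. The vertices at depth $t$ are a uniform tuple of distinct vertices of that instance, independent of it.

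Up to total variation $o(1)$, their pairs $(x,\psi)$ are thus independent samples from the empirical law $\hat\nu$ of these pairs in the remaining graph. Define
\[
\Gamma=\EE_{\hat\nu}[\psi x^\top]\,\big(\EE_{\hat\nu}[xx^\top]\big)^{-1},\qquad\zeta=\psi-\Gamma x .
\]
By Lemma \ref{coarse}, with high probability $\|\Gamma\|\le C$ and $|\Gamma\theta|\ge c|\theta|$ on $\cV$, and the fourth moments under $\hat\nu$ are bounded. We work on this event. Let $W_S$ consist of the rows $W_i^t$, $i\in S$. Then
\[
\Xi=W_S\Sigma^t\Gamma^\top+\Xi',
\]
where $\Xi'$ consists of the corresponding rows of $B_t\zeta$.

Since $\EE_{\hat\nu}[\zeta x^\top]=0$, the values propagated from $\zeta$ have conditional mean zero at every level above the leaves. After one level their second moment is bounded. From then on, the proof of (\ref{second}) applies with $l=2$ and without the constant term. Each row of $\Xi'$ therefore has mean squared norm at most $C\vartheta^t$ given $\hat\nu$, where $\vartheta=\beta_2^{-2}+O(1/d)$ bounds the factor in (\ref{second}). For large $d$ we have $\vartheta<\lambda^2$, and $\vartheta<1$ if $\cV=\RR^d$.

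By (\ref{second}), the $z$-part of $W^t$ has mean squared norm $o(\lambda^{2t})$. So $\lambda^{-t}\Xi$ differs from the rank-one matrix $(W_Se_1)(\Gamma e_1)^\top$ by $o_t(1)\sqrt{|S|}$ in Frobenius norm. By Wedin's theorem \cite{Wedin}, the first left singular vector of $\Xi$ is within $o_t(1)$ of $\pm W_Se_1/|W_Se_1|$.

By the law of large numbers, $W_S^\top W_S/|S|$ converges to the diagonal matrix with entries $\EE(e_l\cdot W^t)^2\ge1$. The entries with $l\ge2$ are equal. Suppose $\cV=\RR^d$. Then $W_S\Sigma^t\Gamma^\top$ has rank $d$, its nonzero singular values are at least $c\sqrt{|S|}$, and $\|\Xi'\|_F=o_t(1)\sqrt{|S|}$. By Wedin's theorem again, the first $d$ left singular vectors span the column space of $W_S$ up to $o_t(1)$. The last $d-1$ of them are orthogonal to the first, so they are close to an orthogonal transform of the normalized $z$-columns of $W_S$.

In both cases, after restricting $W_S$ to its columns in $\cV$, there is $O_m\in\cO$ with
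\[
\|\hat W^{(m)}-W_SO_m\|_F=o_t(1)\sqrt{|S|},
\]
and the convergence is uniform in $m$. The smallest singular value of $W_{S_0}$ is at least $c\sqrt{|S|}$. Whenever runs $1$ and $m$ are both accurate, Step 2 therefore replaces $O_m$ by $O_1+o_t(1)$. Markov's inequality, over the runs and then over the rows, completes the proof. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{main}(i)}

The numbers $q_*$ and $\ov_*$ are continuous in $\Delta\ge0$. If $\Delta=0$ we add a small independent Gaussian noise to each measurement, so we may assume $\Delta>0$. If $a\le a_c$, then $\ov_*=q_*=0$, and arbitrary labels with $\hat s_{ij}=0$ suffice. Assume $a>a_c$.

First run $T$ rounds on the Poisson tree, starting from (\ref{start}) at depth $T$. The initial messages depend on disjoint subtrees and are independent. By Lemma \ref{tree}(c), Proposition \ref{step} and (\ref{scalar}), as $d\to\infty$,
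\[
\EE[\sigma\sign b]\to\erf\sqrt{\frac{\rho\gamma_T}{2(1+\gamma_T)}},\qquad\mathbb P(b=0)\to0 .
\]
For two independent roots, rotation invariance shows that $h_1^z\cdot h_2^z/\sqrt d$ has limiting squared error $1-2q_T^2+q_T^2=1-q_T^2$. This estimate is tame by (\ref{rot}), so clipping it at a large constant has arbitrarily small cost. By Lemma \ref{fixed}, we can choose $T$ and the clipping level so that both targets are met within $\epsilon/2$ for all large $d$. Fix such a $d$.

Now return to the graph. Step 3 and the update (\ref{BP}) commute with $\cO$, and the law of the fresh Gaussians is invariant. Replacing all the $\hat W_i$ by $O\hat W_i$ thus leaves the laws of $\ov$ and $\mse$ unchanged. We make this replacement with the $O$ of Proposition \ref{init}.

Let $n\to\infty$, and then let the tolerance in that proposition tend to zero. The $T$-neighborhoods of two random vertices, marked with points, measurements and the $O\hat W_i$, converge in law to two independent trees. In the limit, vertex $j$ is marked with the martingale limit $W_j$ of the whole tree rooted at $j$. Let $W_{j\to i}$ be the limit after removal of the edge $(ij)$. By (\ref{W}),
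\[
W_j=W_{j\to i}+s_{ij}JW_{i\to j},\qquad W_i=W_{i\to j}+s_{ij}JW_{j\to i}.
\]
Formula (\ref{cav}) inverts this system, which is almost surely nonsingular. Outside the event $b=0$, the outputs are almost surely continuous functions of finitely many marks. The squared error of the clipped estimate is uniformly integrable. Hence $\EE\frac1n\sum_i\hat\sigma_i\sigma_i$ and $\EE\mse$ approach their values on the tree, up to an error $2\mathbb P(b=0)$ in the first. A small enough fixed tolerance gives the stated bounds.

The algorithm solves $O(n^{2/3})$ semidefinite programs (\ref{sdp}) to constant accuracy, and otherwise uses only linear algebra. Its running time is polynomial in $n$. \hfill\IEEEQED

\section{Conclusion}

For two spherical Gaussian clusters in large dimension, we have found how many random inner products are needed to cluster better than chance, and an efficient algorithm whose limiting overlap is optimal at every positive noise level. The dependence between measurements helps in two ways. It lowers the threshold from $(1+\Delta)d/\rho^2$ to $(1+\Delta)d/(1+\rho)^2$. Beyond degree $(1+\Delta)d$, it also allows part of the apparent noise to be removed.

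One case is incomplete. For $\Delta=0$ and $1\le a<2$ the algorithm achieves $\ov_*$, but we have not proved that this value is optimal. With more than $d$ exact measurements, a point is determined by its neighbors, so revealing the boundary of a tree gives away too much. Our results also do not cover small fixed dimension, more than two clusters, unknown parameters, or measurements of Euclidean distances.

\end{document}
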